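# The Exact Shrinking Threshold of $p$-Laplacian Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

$p$-Laplacian message passing is designed to minimize an objective in which a parameter $\mu$ trades smoothness against fidelity to the input. The shrinking theorem of Fu, Zhao and Bian asserts that every step lowers this objective for some $\mu$ depending on the graph and the features, but does not identify such a $\mu$. We give an explicit threshold for every $p>2$. The graph and the features enter it only through the spread $R$ of the normalized features. For single-channel signals we find the best possible threshold $\mu_pR^{p-2}$ for all $p>2$, by proving that no graph is worse than a single edge. We have $\mu_p=2$ exactly when $p\le3$, $\mu_4=32/9$, and $\mu_p/p^2\to0.627\ldots$. The same threshold is exact for any number of channels when $p\le1+\sqrt3$ or $p\ge30$, and correct within a factor $e$ otherwise. Above the threshold, the iteration converges to the minimizer at a linear rate independent of the size of the graph. For $1<p<2$, we construct inputs on which no $\mu$ has the shrinking property.

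## 1. Introduction

This paper asks when $p$-Laplacian message passing decreases the objective from which it is derived. Many graph neural networks (GNNs) are obtained by unrolling an iteration for a graph regularization problem. Fu et al. (2022), following Zhou & Schölkopf (2005), obtained $^p$GNN in this way. Its aggregation weights adapt to the embeddings, and it has no step size.

The guarantee for this scheme is Theorem 2 of Fu et al. (2022), the *shrinking property*: for $p>1$, some $\mu>0$, depending on the graph and the features, makes the objective non-increasing. Shi et al. (2023) give an existence statement of the same form for a more general scheme. Neither statement specifies $\mu$ or a rate. Descent for robust penalties was proved by quadratic majorization (Hou et al., 2024). For $p>2$, however, the reweighted quadratic lies *below* the objective, so that argument is unavailable.

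We instead share the quadratic gain at each node among its edges, in proportion to an affine function of the force that each edge exerts. This reduces the question on an arbitrary weighted graph to the question on one edge. Our contributions are as follows.

(1) **Exact threshold.** We determine the optimal constant in the shrinking property for every $p>2$ with one channel, and for $p\le1+\sqrt3$ or $p\ge30$ with any number of channels. In the remaining cases we determine it within a factor $e$. (2) **Linear convergence.** We strengthen monotonicity to convergence to the minimizer, at an explicit rate. (3) **Range of validity.** We show that a suitable $\mu$ exists for every input if and only if $p\ge2$.

Related work, open questions and proofs are in the Appendix.

## 2. Preliminaries and Background

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a finite undirected graph with positive edge weights and no loops or isolated nodes. Let $D_i=\sum_jW_{ij}$, and let $W_{\max}$ be the largest weight. Features $X$ and embeddings $F$ have rows $X_i,F_i\in\mathbb R^c$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put
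$$q=p-2,\qquad x_i=X_i/\sqrt{D_i},\qquad u_i=F_i/\sqrt{D_i}.$$

**Problem Formulation.** The objective is
$$\mathcal L_p(F)=\sum_{\{i,j\}\in\mathcal E}W_{ij}^{p/2}|u_i-u_j|^p+\mu\|F-X\|^2 .$$
It is $2\mu$-strongly convex. Its minimizer is denoted by $F^*$.

**$p$-Laplacian Message Passing.** One step of the scheme of Fu et al. (2022) maps $F$ to $F^+$, where $F_i^+=\sqrt{D_i}\,v_i$ and
$$v_i=\frac{\sum_jM_{ij}u_j+\hat\lambda D_ix_i}{\sum_jM_{ij}+\hat\lambda D_i},\qquad M_{ij}=W_{ij}^{p/2}|u_i-u_j|^{q},\qquad\hat\lambda=\frac{2\mu}p. \tag{1}$$
As in that paper, $M_{ij}=0$ when $u_i=u_j$, except that $p=2$ denotes the linear scheme $M=W$. The iterates are $F^{(k+1)}=(F^{(k)})^+$.

**Definition 1 (Spread).** The pair $(X,F)$ has *spread at most $R$* if all $x_i$ and $u_i$ lie in a closed ball of diameter $R/\sqrt{W_{\max}}$.

Since (1) is a convex combination, all later iterates stay in the same ball. For the usual start $F^{(0)}=X$, the spread is a property of the input. On an unweighted graph one may then take $R=2\max_i|X_i|$.

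**Reweighting Error.** Let $p>2$. When an edge changes length from $s$ to $t$, the reweighted quadratic underestimates its energy by
$$\psi(t,s)=\frac{t^p-s^p}p-\frac{s^q(t^2-s^2)}2=K(t,s)\,(t-s)^2 .$$
With $K(s,s)=qs^q/2$, the function $K$ is continuous on $[0,\infty)^2$, positive away from the origin, and homogeneous of degree $q$.

## 3. The Shrinking Threshold of $p$-Laplacian Message Passing

In this section we state the threshold, derive convergence from it, and show that it cannot be lowered.

### 3.1 Shrinking Property and Linear Convergence

**Definition 2 (Threshold Constant).** For $p>2$ let
$$\xi(t,s)=t+\frac{s^q(s+t)}{4K(t,s)},\qquad \lambda_p=\max_{t,s\ge0,\ t+s=1}\frac{4K(t,s)}{\max\{s,\xi(t,s)\}^{q}},\qquad \mu_p=\frac p2\lambda_p. \tag{2}$$

The ratio in (2) is homogeneous of degree zero. Put $\gamma_q=(q/(q+1))^q>1/e$. Taking $s=0$ and $s=t$ gives
$$\lambda_p\ge\max\{4/p,\ 2q\gamma_q\}. \tag{3}$$
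Hence $\nu_p:=\max\{2,p(p-2)\}$ satisfies $\nu_p<e\mu_p$.

**Theorem 1 (Sharp Shrinking Property).** *Let $p>2$. Set $C=\mu_p$ if $c=1$, or $p\le1+\sqrt3$, or $p\ge30$. Otherwise set $C=\nu_p$. On every graph, if $(X,F)$ has spread at most $R$ and $\mu\ge CR^{p-2}$, then*
$$\mathcal L_p(F^+)\le\mathcal L_p(F)-\tfrac14\big(\mu-CR^{p-2}\big)\|F^+-F\|^2 . \tag{4}$$
*Consequently, the iterates started at $F^{(0)}=F$ satisfy*
$$\mathcal L_p(F^{(k)})-\mathcal L_p(F^*)\le\left(1-\frac{\mu(\mu-CR^{p-2})}{(2\mu+pR^{p-2})^2}\right)^{k}\big(\mathcal L_p(F^{(0)})-\mathcal L_p(F^*)\big). \tag{5}$$

The proof is in Appendices D.2–D.4. The left side of (5) is at least $\mu\|F^{(k)}-F^*\|^2$, so the embeddings converge linearly whenever $\mu>CR^{p-2}$.

### 3.2 Optimality of the Threshold

**Theorem 2 (Optimality).** *Let $p>2$, and let the graph be a single edge with one channel.*

1. *For every $C<\mu_p$ there are $(X,F)$ of spread at most some $R$, and $\mu\ge CR^{p-2}$, such that $\mathcal L_p(F^+)>\mathcal L_p(F)$.*
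2. *We have $\mu_p=2$ for $p\le3$, $\mu_p>2$ for $p>3$, and $\mu_4=32/9$. For $p\ge30$,*
$$\mu_p=\frac p2\cdot\frac{1+t_*}{1-t_*},\qquad\text{where } t_*\in(0,1)\text{ solves }4(1-t_*^p)=p(1-t_*^2). \tag{6}$$
3. *Let $F^{(0)}=X=(\frac12,-\frac12)^\top$, so that $R=1$. If $p\ge30$, the first step increases $\mathcal L_p$ for every $\mu\in[p/2,\mu_p)$. For all $p>2$, the iterates fail to converge when $\mu=p/2$ and when $p/2\le\mu<pq\gamma_q$.*

The proof is in Appendix D.5. Padding with zeros gives the same examples for every $c$. By (6), $\mu_p/p^2\to1/y=0.627\ldots$, where $y>0$ solves $y=2(1-e^{-y})$.

**Remark 1 (Role of the initialization).** Part 1 concerns a step from an arbitrary embedding in the ball. Part 3 describes the start $F^{(0)}=X$. For that start, the shrinking threshold is still exact when $p\ge30$, and the single-channel convergence threshold is exact when $p=4$. For every $p>2$, convergence from $X$ can fail at some $\mu>\nu_pR^{p-2}/e$.

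## 4. An Edge-wise View of $p$-Laplacian Message Passing

In this section we reduce Theorem 1 to one inequality per node and one per edge.

**Normalization.** Multiplying $W$ by a constant changes neither $\mathcal L_p$, nor the map $F\mapsto F^+$, nor the spread. Replacing $(X,F,\mu)$ by $(\rho X,\rho F,\rho^q\mu)$ multiplies $F^+$ by $\rho$ and $\mathcal L_p$ by $\rho^p$. We may therefore assume $W_{\max}=R=1$. We may also translate all $x_i,u_i,v_i$ by a common vector.

Given $0<C\le\mu$, put
$$\lambda=2C/p,\qquad\theta_0=\lambda/\hat\lambda\le1,\qquad\theta_{ij}=\theta_0W_{ij}^{q/2}\le\theta_0,\qquad h_i=v_i-u_i .$$
On an edge $\{i,j\}$ write $s=|u_i-u_j|$, $t=|v_i-v_j|$ and $m=s^q$. All three lie in $[0,1]$. Let $\operatorname{av}_i$ denote the average over the edges at $i$, with weights $W_{ij}/D_i$. Then (1) reads
$$\operatorname{av}_i\big[\theta m\,(v_i-u_j)\big]=\lambda(x_i-v_i). \tag{7}$$

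**Definition 3 (Shares).** *Shares* are numbers $r_{ij}$, one for each ordered pair of adjacent nodes, such that at every node and on every edge
$$\operatorname{av}_i[\theta\,r_{ij}]\le1-\tfrac14(1-\theta_0), \tag{N}$$
$$\psi(t,s)-\tfrac m2|h_i+h_j|^2\le\tfrac\lambda2\big(r_{ij}|h_i|^2+r_{ji}|h_j|^2\big). \tag{E}$$

**Proposition 1.** *If shares exist, then (4) holds.*

The proof is in Appendix D.2. Equal shares give the constant $\nu_p$. To reach $\mu_p$ we use (7): a node with many long edges is pulled away from the boundary of the ball, which shortens those edges.

## 5. Conclusion

For $p>2$, the shrinking property is governed by the ratio $\mu/R^{p-2}$, and its critical value for single-channel signals is that of one edge. Above the threshold, the unmodified iteration converges linearly on every graph. The main gap concerns several channels with $1+\sqrt3<p<30$, where we only place the optimal constant in $[\mu_p,\nu_p]$.

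# Appendix

## A. Related Work

**Graph Neural Networks.** The closest results are Theorem 2 of Fu et al. (2022) and Theorem 1 of Shi et al. (2023). Yang et al. (2021) prove descent for reweighted layers under a step-size condition. Hou et al. (2024) remove the step size for robust penalties, using an update of the form (1). Identity (9) below is that majorization calculation with the remainder retained. Drenska et al. (2026) prove a shrinking property for $p\ge2$, but for a different update: an adaptive Euler step for the $p$-Dirichlet energy without a fidelity term.

**Graph $p$-Laplacian Solvers.** Storn (2026) treats large $p$ by dual reweighting, which solves a global linear system at each step. Amir et al. (2025) obtain sharp rates for exact minimization at one node at a time. Neither work concerns (1). Splitting an edge term between its endpoints by the Cauchy–Schwarz inequality is a classical device, related to the Schur test and to degree bounds for Laplacian eigenvalues (Anderson & Morley, 1985). Our contribution is the choice of weights through (7).

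## B. Discussions and Future Work

**Several Channels.** We do not know whether one edge is the worst case for all $p$ and $c$. The proof in Appendix D.3 uses the order of the real line.

**The Start $F^{(0)}=X$.** An orbit started at $X$ need not visit the worst embedding. For $p<30$, we have not determined the optimal shrinking constant for such orbits.

## C. Additional Theorems

**Theorem 3 (Failure below $p=2$).** *For every $1<p<2$ there are a connected weighted graph, features $X$ and an integer $J$ such that the iterates from $F^{(0)}=X$ satisfy $\mathcal L_p(F^{(J)})>\mathcal L_p(F^{(J-1)})$ for every $\mu>0$.*

The proof is in Appendix D.6. Thus Theorem 2 of Fu et al. (2022) needs a further hypothesis when $p<2$. The cause is the convention $M_{ij}=0$ on edges of length zero, so there is no conflict with majorization results for nonzero lengths. For $p=2$, identity (9) holds with $\psi=0$ and gives descent for every $\mu$.

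## D. Proof of Theorems

### D.1 Bounds on the Reweighting Error

Expanding the definition gives $p\psi=t^2(t^q-s^q)+\frac q2s^q(s^2-t^2)$. Hence
$$\psi\le\frac{t^2(t^q-s^q)}p\quad(t\ge s),\qquad\psi\le\frac q{2p}s^q(s^2-t^2)\quad(t\le s). \tag{8}$$
Differentiating in $t$ or in $s$ gives
$$\psi=\int_s^tz(z^q-s^q)\,dz=\frac q2\int_s^tz^{q-1}(t^2-z^2)\,dz .$$
We will also use $\max_{s\ge0}s^q(L-s)=L^{q+1}\gamma_q/(q+1)$ for $L\ge0$. Here $\gamma_q/(q+1)\le1/3$ when $q\ge2/3$.

**Lemma 1.** *(a) On $[0,1]^2$, $K\le K_0:=\max\{1/p,q/2\}$. (b) If $q\le1$, then $pK\le t^q+\frac q2s^q$.*

*Proof.* (a) By homogeneity assume $\max\{s,t\}=1$. If $s=1$, use $z(1-z^q)\le q(1-z)$ in the first integral.

If $t=1$, let $f(s)=K_0(1-s)^2-\psi(1,s)$. Then $f(0)\ge0=f(1)$ and
$$f'(s)=(1-s)\big[\tfrac q2s^{q-1}(1+s)-2K_0\big].$$
The bracket is nonpositive at $1$, and its derivative has the sign of $q-1+qs$. So the set where it is nonpositive is an interval ending at $1$. Thus $f$ attains its minimum at an endpoint, and $f\ge0$.

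(b) By continuity assume $s,t>0$ and $s\ne t$. With $y=s/t$,
$$\big(t^q+\tfrac q2s^q\big)(t-s)^2-p\psi=t^py\,\big[(1+q)y^{q-1}-qy^q+y-2\big].$$
The bracket is convex in $y$ and vanishes at $y=1$ together with its derivative. ∎

### D.2 Proof of Proposition 1, and of Theorem 1 with $C=\nu_p$

Let
$$E(u)=\frac{\theta_0}p\mathcal L_p(F)=\frac1p\sum_{\{i,j\}}W_{ij}\theta_{ij}s^p+\frac\lambda2\sum_iD_i|u_i-x_i|^2 .$$
By (7), $\nabla_iE(u)=-D_i(\operatorname{av}_i[\theta m]+\lambda)h_i$. On each edge,
$$\frac{t^p-s^p}p=\psi+m\langle u_i-u_j,h_i-h_j\rangle+\frac m2|h_i-h_j|^2 .$$
In $E(v)-E(u)$, the terms linear in $h$ add up to $\langle\nabla E(u),h\rangle$. The parallelogram law then gives
$$E(v)-E(u)=\sum_{\{i,j\}}W_{ij}\theta_{ij}\Big(\psi-\frac m2|h_i+h_j|^2\Big)-\frac\lambda2\sum_iD_i|h_i|^2. \tag{9}$$
By (E) and (N), this is at most $-\frac\lambda8(1-\theta_0)\|F^+-F\|^2$. Multiplying by $p/\theta_0$ proves Proposition 1.

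For $C=\nu_p$ we have $\lambda=4K_0$. Since $(t-s)^2\le2|h_i|^2+2|h_j|^2$, Lemma 1(a) shows that $r_{ij}=1$ are shares. If $p\le1+\sqrt3$, then $\nu_p=2\le\mu_p$ by (3), so this case of (4) is proved too.

Finally, (4) implies (5) in all cases. In the original units, the gradient formula gives $\|\nabla\mathcal L_p(F)\|\le(2\mu+pR^q)\|F^+-F\|$. Strong convexity gives $\mathcal L_p(F)-\mathcal L_p(F^*)\le\|\nabla\mathcal L_p(F)\|^2/(4\mu)$. Substitute both into (4) and iterate. ∎

### D.3 Proof of Theorem 1 for One Channel

Let $q>\sqrt3-1$, and let all points lie in $[0,1]$. We construct shares with
$$(\lambda,\gamma)=\Big(\frac4p,\frac1q\Big)\quad\text{if }q\le1,\qquad(\lambda,\gamma)=\Big(\lambda_p,\frac{\lambda_p}{2q}\Big)\quad\text{if }q>1 .$$
For $q\le1$ this proves (4) with $C=2\le\mu_p$. Put $\kappa=2q/(p\lambda)$. We have
$$\gamma\ge\gamma_q>\tfrac13,\qquad\lambda\le2q\gamma,\qquad\lambda\ge1.2,\qquad\kappa\le0.65,\qquad(1+\lambda)\gamma\ge1. \tag{10}$$

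These bounds are immediate for $q\le1$. For $q>1$ they follow from (3), because $\gamma_q$ decreases while $q\gamma_q$ and $p\gamma_q$ increase. For the third and fourth bounds, use $\lambda\ge4/p$ when $q\le1.3$. When $q\ge1.3$, use $\gamma_{1.3}>0.476$, which also gives $\lambda\ge1.23$. For the last bound, $(\gamma,\lambda)$ is at least $(0.46,1.2)$, $(4/9,1.39)$ and $(1/e,16/9)$ for $q$ in $[1,1.5]$, $[1.5,2]$ and $[2,\infty)$, respectively.

**Step 1: the shares.** For an endpoint $o\in\{0,1\}$ and adjacent nodes $i,j$, write
$$a=|u_i-o|,\qquad b=|v_i-o|,\qquad w=|u_j-o|,\qquad\rho^o_{ij}=\frac{\gamma+m(w-b)}{\gamma+\lambda b}.$$
Call $i$ *active at $o$* if
$$\lambda b<(1-a)^q(1-b). \tag{11}$$
Then $b<1/(1+\lambda)<1/2$, so a node is active at no more than one endpoint. Set $r_{ij}=\rho_{ij}^o$ if $i$ is active at $o$. Set $r_{ij}=1$ if $i$ is *inactive*, that is, active at neither endpoint.

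Equation (7) gives $\operatorname{av}_i[\theta m(w-b)]\le\lambda b$. At an active node, therefore,
$$\operatorname{av}_i[\theta r_{ij}]\le\frac{\theta_0\gamma+\lambda b}{\gamma+\lambda b}\le1-\frac{1-\theta_0}4,$$
since $\lambda b<1$ and $\gamma>1/3$. At an inactive node (N) is trivial. It remains to prove (E).

**Step 2: lower bounds on the shares.**

**Lemma 2.**

- *(a) $r_{ij}\ge(1-m)\gamma/(\gamma+\lambda|v_i-o|)$ for both $o\in\{0,1\}$.*
- *(b) $r_{ij}\ge\kappa m$.*
- *(c) If $i$ is active at $o$ and $w\le a$, then $r_{ij}\ge\rho_{ij}^{1-o}$.*
- *(d) In the situation of (c), if $q\ge2$, then $r_{ij}\ge m$.*

*Proof.* Parts (a) and (b) are trivial at inactive nodes. Let $i$ be active at $o$, and put $A=(1-a)^q$. By (11), $b\le A/(\lambda+A)\le A/\lambda$.

(a) By (10), $w-b\ge-b\ge-\gamma$. This proves the bound for $o$, and the bound for $1-o$ is weaker.

(b) We need $m(\kappa\gamma+(1+\kappa\lambda)b-w)\le\gamma$.

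Suppose $w\ge a$. Then $w\ge s$ and $(1+\kappa\lambda)b\le1$, so the left side is at most $s^q(1+\kappa\gamma-s)$. For $q\le1$ this is at most $\frac12+\frac13\le\gamma$. For $q>1$ it is at most $(1+1/p)^{p-1}\gamma_q/(p-1)\le\gamma_q$, because $e^{1-1/p}\le p-1$ for $p\ge3$.

Suppose $w<a$. Then $m\le a^q$, and it suffices that
$$\kappa a^q+(\kappa+1/\lambda)\,(a(1-a))^q/\gamma\le1 .$$
For $q\le1$ the left side is at most $\frac12+\frac54\,4^{-q}<1$. For $q>1$,
$$\frac{(a(1-a))^q}{\gamma}\le\frac{2q4^{1-q}}{\lambda}\,a(1-a)\le\frac53a(1-a).$$
So the left side is at most $0.65a+2.5a(1-a)<1$.

(c) Clearing denominators, the claim is $m(b-w)(2\gamma+\lambda)\le\gamma\lambda(1-2b)$. Since $m(b-w)\le a^qb$ and $b\le A/(\lambda+A)$, it suffices to prove
$$f:=\frac{(1-a)^q}\lambda\Big(1+\Big(\frac2\lambda+\frac1\gamma\Big)a^q\Big)\le1 .$$

*Range $q\le1$.* The function $p(1+3q/2)4^{-q}$ decreases on this range and is below $2.1$ at $q=\sqrt3-1$. Put $y=1-2a$. Bernoulli's inequality gives $(1-a)^q\le1-qa$ and $(4a(1-a))^q\le1-qy^2$. Hence
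$$4f\le4.1+q\Big(1-\frac p2+\frac{py}2-2.1y^2\Big)\le4.1+q\Big(1-\frac p2+\frac{p^2}{33.6}\Big)\le4.1-0.73\cdot0.14<4 .$$

*Range $1<q\le1.3$.* Put $z=q-1$. We use $\lambda\ge4/p$, $(1-a)^z\le1-za$, and
$$(1+z/3)^2(1+z/2)4^{-z}\le e^{(7/6-\log4)z}\le1-z/5 .$$
These give
$$\begin{aligned}f&\le\tfrac34(1-a)\big(1+z(\tfrac13-a)\big)+\tfrac94(1-\tfrac z5)a(1-a)\\&=1-\tfrac14(3a-1)^2+z(1-a)\big(\tfrac14-\tfrac65a\big).\end{aligned}$$
This is at most $1$, since $\frac14(3a-1)^2-0.3(\frac14-\frac65a)=2.25a^2-1.14a+0.175>0$.

*Range $q\ge1.3$.* Here $\lambda\ge1.23$ and $2(q+1)4^{1-q}\le3.04$. So $f\le(1-a)(0.82+2.01a)<1$.

(d) It suffices that $a^q(1+\lambda)b\le\gamma(1-a^q)$. The left side is at most $2a^2(1-a)^2\le\frac8{27}(1-a)$, and $\gamma>1/3$. ∎

**Step 3: edges that reverse their order.** Suppose $(u_i-u_j)(v_i-v_j)<0$. Then $|h_i-h_j|=t+s$.

If $s\ge t$, Lemma 2(b) bounds the right side of (E) below by $\frac\lambda4\kappa ms^2=\frac q{2p}ms^2$. This is at least $\psi$ by (8).

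If $t>s$, apply Lemma 2(a) with endpoint $0$ for the smaller of $v_i,v_j$ and endpoint $1$ for the larger. The two distances sum to $1-t$. By Cauchy–Schwarz, the right side of (E) is at least
$$\frac\lambda2\cdot\frac{(1-m)\gamma t^2}{2\gamma+\lambda(1-t)}\ge\frac{(1-m)t^2}{p(1+q(1-t))}\ge\frac{(1-m)t^p}p\ge\psi .$$
Here we used $4/p\le\lambda\le2q\gamma$, the bound $t^q(1+q(1-t))\le1$, and (8).

**Step 4: symmetrizing the other edges.** Label the nodes so that $u_i\le u_j$ and $v_i\le v_j$. If $s=t=0$, (E) is trivial, so assume $K>0$. Put
$$\chi=\frac{4K}\lambda,\qquad\eta=\frac{t-s}2,\qquad P=\frac{m(s+t)}2,\qquad Q=\gamma+P .$$
Write $-h_i=\eta+\delta$ and $h_j=\eta-\delta$. The numerators of $\rho^0_{ij}$ and $\rho^1_{ji}$ are
$$Q_i=\gamma+m(u_j-v_i)=Q+m\delta,\qquad Q_j=\gamma+m(v_j-u_i)=Q-m\delta .$$
Both are nonnegative. For example, if $\ell=v_i-u_j>0$, then $s\le1-\ell$ and $m\ell\le\gamma_q/(q+1)\le\gamma$.

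We claim that (E) holds if there are $g_i,g_j>0$ with
$$r_{ij}\ge Q_i/g_i,\qquad r_{ji}\ge Q_j/g_j,\qquad\chi(g_i+g_j)\le2Q. \tag{12}$$
Let $S=\sqrt{Q_i}+\sqrt{Q_j}$ and $\Delta=\sqrt{Q_i}-\sqrt{Q_j}$. Then $S\Delta=2m\delta$, $S^2+\Delta^2=4Q$ and $S^2\ge2Q$. In particular $\Delta^2\le2m^2\delta^2/Q$. By Cauchy–Schwarz and (12), the right side of (E) is at least
$$\frac KQ(\eta S+\delta\Delta)^2\ge4K\eta^2-m\delta^2\cdot\frac KQ\Big(\frac{2m\eta^2}Q-4\eta\Big).$$
The left side of (E) equals $4K\eta^2-2m\delta^2$. So it suffices that $K(2m\eta^2/Q-4\eta)\le2Q$.

For $\eta\ge0$ this follows from $m\eta\le Q$. For $\eta<0$, (8) gives $2K|\eta|=\psi/(s-t)\le P$. The left side is then at most $P(2+m|\eta|/Q)\le2P+\frac12\le2Q$. This proves the claim.

**Step 5: verifying (12).** Let $b_i=v_i$ and $b_j=1-v_j$, so that $b_i+b_j=1-t$. We always have $r_{ij}\ge\rho_{ij}^0$:

- If $i$ is active at $0$, equality holds.
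- If $i$ is active at $1$, this is Lemma 2(c).
- If $i$ is inactive, then $m(u_j-v_i)\le(1-u_i)^q(1-v_i)\le\lambda v_i$, so $\rho^0_{ij}\le1$.

Likewise $r_{ji}\ge\rho_{ji}^1$. With $g_i=\gamma+\lambda b_i$ and $g_j=\gamma+\lambda b_j$, condition (12) therefore reduces to
$$\chi\big(2\gamma+\lambda(1-t)\big)\le2\gamma+m(s+t). \tag{13}$$

*Case $q\le1$.* Put $\tau=1-t$ and $\beta=2q/p\in[\frac12,\frac23]$. Then (13) reads $pK(1+\beta\tau)\le1+\frac q2m(s+t)$. By Lemma 1(b) and $t^q\le1-q\tau$, it suffices that
$$s^q\big((1+\beta)\tau-s\big)\le\beta\tau(1+2\tau).$$
The left side is at most $\frac13(\frac53\tau)^{q+1}\le\frac59\tau(0.27+\frac53\tau)\le\frac12\tau(1+2\tau)$, as required.

*Case $q>1$ and $\xi(t,s)\ge s$.* Definition 2 gives $\chi\le\xi^q$, that is,
$$\chi^{1+1/q}\le\chi t+m(s+t)/\lambda .$$
Young's inequality gives $(1+1/q)\chi\le\chi^{1+1/q}+1/q$. Since $2\gamma=\lambda/q$, the two together give (13).

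*Case $q>1$ and $\xi(t,s)<s$.* Now $t<s$ and $4\psi>m(s^2-t^2)$, so $q>2$ by (8). Definition 2 gives $\chi\le m$.

Suppose $i$ is active at $1$. Node $j$ is at least as close to $1$ both before and after the step, so it is also active at $1$. Comparing numerators and denominators gives $r_{ji}\ge r_{ij}$, and Lemma 2(d) gives $r_{ij}\ge m\ge\chi$. The right side of (E) is then at least $K(h_i-h_j)^2=\psi$. The case where $j$ is active at $0$ is symmetric.

Otherwise take $g_i=\gamma+1-b_i$ and $g_j=\gamma+1-b_j$. The first two conditions of (12) hold, because $\lambda b<1-b$ at an active node, while $Q_i\le g_i$ and $Q_j\le g_j$ always. For the third,
$$2Q-m(g_i+g_j)=2\gamma(1-m)-m(1-s)\ge0,$$
since $1-m\ge qm(1-s)$ and $2q\gamma=\lambda\ge1$.

Thus (E) holds on every edge, and Proposition 1 applies. ∎

### D.4 Proof of Theorem 1 for $p\ge30$

The function $(1-t^p)/(1-t^2)$ increases from $1$ to $p/2$ on $[0,1)$. So $t_*$ in (6) exists and is unique. Put $\lambda=(1+t_*)/(1-t_*)$. Then $4K(t_*,1)=\lambda$ and $\xi(t_*,1)=1$. Hence $\lambda\le\lambda_p$, and it suffices to construct shares for this $\lambda$.

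For $t_0=(1+1.8/(p-1))^{-1}$ and $p\ge30$,
$$1-t_0^p\le1-e^{-1.8p/(p-1)}<0.85<\frac{0.9p(p-0.1)}{(p+0.8)^2}=\frac p4(1-t_0^2).$$
So $t_*>t_0$, that is,
$$\lambda-1>\tfrac{10}9(p-1). \tag{14}$$

**Step 1: the shares.** Center the ball at the origin. Put
$$\zeta_i=\operatorname{av}_i[\theta s^p]\le1,\qquad r_{ij}=\frac{2+3s^p}{2+3\zeta_i}.$$
Then $\operatorname{av}_i[\theta r_{ij}]\le1-\frac25(1-\theta_0)$, which gives (N).

**Step 2: reduction to two variables.** Let $A_i=\frac14-|u_i|^2$, $B_i=\frac14-|v_i|^2$ and $\bar m_i=\operatorname{av}_i[\theta m]\le1$. Equation (7) can be written as
$$\operatorname{av}_i[\theta m(u_i-u_j)]=\lambda(x_i-u_i)-(\bar m_i+\lambda)h_i .$$
Take the inner product with $2u_i$. Use $2\langle u_i-u_j,u_i\rangle\ge s^2-A_i$ and $2\langle x_i-u_i,u_i\rangle\le A_i$. Similarly, take the inner product of (7) with $2v_i$, and use $|v_i-u_j|^2\ge s^2-2|h_i|$. The results are
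$$\zeta_i\le(1+\lambda)(A_i+|h_i|),\qquad\zeta_i\le(1+\lambda)B_i+2|h_i| .$$
Since $|z|\le\frac14+|z|^2$, we have $s\le1-A_i-A_j$ and $t\le1-B_i-B_j$. With $H=|h_i|+|h_j|\ge|t-s|$, it follows that
$$\zeta_i+\zeta_j\le Z(H):=\min\{2,\ (1+\lambda)(1-s+H),\ (1+\lambda)(1-t)+2H\}.$$
By Cauchy–Schwarz, the right side of (E) is at least $\frac\lambda2(2+3s^p)H^2/(4+3Z(H))$. This expression increases with $H$. It therefore suffices to prove
$$2K(t,s)\,(4+3Z)\le\lambda(2+3s^p),\qquad Z=Z(|t-s|). \tag{15}$$

The second integral for $\psi$ gives
$$K(t,s)=\frac q2\int_0^1\tau z^{q-1}(t+z)\,d\tau,\qquad z=(1-\tau)t+\tau s. \tag{16}$$
So $K$ increases in both variables. Also $\log K$ is convex in $(\log t,\log s)$, since log-convexity is preserved by sums, products and positive powers. On the diagonal, the two logarithmic derivatives are $(q+1)/3$ and $(2q-1)/3$. Hence, for $0<t\le s$,
$$\frac{\partial\log K}{\partial\log t}\le\frac{p-1}3,\qquad\frac{\partial\log K}{\partial\log s}\ge\frac{2p-5}3\ge\frac{3p}5. \tag{17}$$

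**Step 3: the case $t\le s$.** Here $Z\le\min\{2,(1+\lambda)(1-t)\}$. By (17) and continuity,
$$K(t,s)\le K(t,1)s^{3p/5}\le K(t,1)(2+3s^p)/5 .$$
So we need $2K(t,1)(4+3Z)\le5\lambda$. For $t\le t_*$ this follows from $K(t,1)\le\lambda/4$.

For $t>t_*$, put $d=(t-t_*)/(1-t_*)$. Then $4+3Z\le10(1-3d/5)$. By (17) and (14),
$$K(t,1)\le\frac\lambda4\Big(1+\frac{2d}{\lambda-1}\Big)^{(p-1)/3}\le\frac\lambda4e^{3d/5}.$$
Multiplying these two bounds proves (15).

**Step 4: the case $t>s$.** Put $T=t^q$ and $y=q(1-t)$, so that $m\le T\le e^{-y}$. In (16), use $qz^{q-1}t\le(q-1)z^q+T$ and $z^q\le(1-\tau)T+\tau m$. This gives $K\le(p-1)(T+2m)/6$. The integrand in the first integral for $\psi$ is convex and vanishes at $s$, so also $K(t-s)\le T/2$.

Using $Z\le(1+\lambda)(1-t)+2(t-s)$ and (14), we get
$$2K(4+3Z)/\lambda\le(T+2m)(1.2+1.1y)+0.2T .$$
On the other hand, $m-s^p\le2/(eq)$ gives $2+3s^p\ge1.9+3m$.

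Both bounds are affine in $m$, so it suffices to compare them at $m=0$ and $m=T$. The required inequalities follow from $1.4+1.1y\le1.9e^y$ and $0.8+3.3y\le1.9e^y$. Both hold because $e^y\ge1+y+y^2/2$. This proves (15) and completes the proof of Theorem 1. ∎

### D.5 Proof of Theorem 2

Take one edge of weight $1$.

(1) By continuity, choose $t\ne s$ at which the ratio in (2) exceeds $2C/p$. Take $\hat\lambda$ slightly below $4K(t,s)$, and put $\hat\xi=t+s^q(s+t)/\hat\lambda$. For $x=(\hat\xi/2,-\hat\xi/2)$ and $u=(s/2,-s/2)$, equation (1) gives $v=(t/2,-t/2)$. By (9), in the original units,
$$\mathcal L_p(F^+)-\mathcal L_p(F)=p\,(K-\hat\lambda/4)(t-s)^2>0 .$$
The spread is $R=\max\{s,\hat\xi\}$, and $\mu/R^q>C$ when $\hat\lambda$ is close enough to $4K$.

(2) By part 1, every constant for which (4) always holds is at least $\mu_p$. Appendix D.3 and (3) therefore give $\mu_p=2$ for $1+\sqrt3<p\le3$, and Appendix D.2 gives the same for smaller $p$. Likewise, Appendix D.4 gives (6).

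For $p>3$ and $s\downarrow0$, we have $K(1,s)=(1+2s)/p+o(s)$ and $\xi(1,s)=1+o(s)$. So $\mu_p>2$.

For $p=4$ and $t+s=1$, we have $4K=1$ and $\xi=1-s+s^2\ge s$. The minimum of $\xi$ is $3/4$, so $\lambda_4=16/9$.

(3) Let $\hat\lambda\ge1$. The difference between the two nodes starts at $1$ and evolves by
$$d\mapsto\frac{\hat\lambda-d^{q+1}}{\hat\lambda+d^q},$$
which is a strictly decreasing self-map of $[0,1]$. The first step gives $t=(\hat\lambda-1)/(\hat\lambda+1)$ and changes $\mathcal L_p$ by $t^p-1+\frac p4(1-t^2)$. For $p\ge30$ and $\mu<\mu_p$ we have $t<t_*$, so this change is positive.

At $\hat\lambda=1$ the orbit is $1,0,1,0,\dots$. In general, the unique fixed point satisfies $\hat\lambda=2d^{q+1}/(1-d)$, and the derivative of the map there is
$$1-\frac{2(q+1)d^q+\hat\lambda}{d^q+\hat\lambda}.$$
This is below $-1$ exactly when $d<q/(q+1)$, that is, when $\hat\lambda<2q\gamma_q$. An orbit can converge to a repelling fixed point only by landing on it, and injectivity excludes this. ∎

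### D.6 Proof of Theorem 3

Fix an integer $J\ge1/(2-p)$. Take $n$ left copies and $n$ right copies of the path $0,1,\dots,J$, with unit weights. Join every left node $0$ to every right node $0$ by an edge of weight $1/n$. Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$. On every path set $x_i=e_i$ for $i<J$. Set $x_J=e_J$ on the left and $x_J=-e_J$ on the right.

By symmetry, all left paths carry the same iterates $u^{(k)}$, and the right paths carry their reflections in the last coordinate. The coordinates of $u_i^{(k)}$ beyond $i+k$ vanish. So the joining edges have length zero, and $M_{ij}=0$, for $k<J$. In particular $u^{(0)},\dots,u^{(J)}$ do not depend on $n$.

For $i+k\le J$, let $\phi_i^{(k)}$ be coordinate $i+k$ of $u_i^{(k)}$. Then $\phi_i^{(0)}=1$ and, for $i+k<J$,
$$\phi_i^{(k+1)}=\frac{M_{i,i+1}^{(k)}}{\sum_jM_{ij}^{(k)}+\hat\lambda D_i}\,\phi_{i+1}^{(k)}. \tag{18}$$
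Put $\phi=\phi_0^{(J)}$. Let $\mathcal P$ be the objective of one path, including its fidelity terms. We claim that
$$\mathcal P(u^{(J-1)})-\mathcal P(u^{(J)})\le C_1\phi^p\qquad\text{for all }\hat\lambda>0, \tag{19}$$
with $\phi>0$ and $C_1$ depending only on $p$ and $J$.

First let $\hat\lambda\ge\Lambda$, where $\Lambda$ is a large constant. The update on a path maps a small fixed neighborhood of $x$ into itself and is $O(1/\hat\lambda)$-Lipschitz there. Its weights are bounded above and below. So (18) gives $\phi\ge c_1\hat\lambda^{-J}$ with $c_1>0$. Since $u^{(1)}-u^{(0)}=O(1/\hat\lambda)$, we also have $u^{(J)}-u^{(J-1)}=O(\hat\lambda^{-J})$. By convexity, the left side of (19) is at most
$$\langle\nabla\mathcal P(u^{(J-1)}),u^{(J-1)}-u^{(J)}\rangle=O(\hat\lambda^{1-2J}).$$
As $2J-1\ge Jp$, this proves (19) for $\hat\lambda\ge\Lambda$.

Now let $\hat\lambda\le\Lambda$. The path edges appearing in (18) have lengths between $\min\{\phi_i^{(k)},\phi_{i+1}^{(k)}\}$ and $\sqrt2$. By induction on $k$, every $\phi_i^{(k)}$ is bounded below by a positive constant independent of $\hat\lambda$. The left side of (19) is bounded above, so (19) follows.

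At step $J$, each of the $n^2$ joining edges acquires length $2\phi$. Hence
$$\mathcal L_p(F^{(J)})-\mathcal L_p(F^{(J-1)})\ge\big(2^pn^{2-p/2}-2nC_1\big)\phi^p .$$
Since $p<2$, one sufficiently large $n$ makes this positive for every $\mu>0$. ∎
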